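# The Communication Cost of the Reference Dataset in Distributed Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed distillation, devices learn from each other by exchanging soft-decisions on a public reference dataset. Each iteration uses only a small batch of reference points, so enlarging this dataset appears to cost no communication. We determine its cost over the whole training process. For smooth, non-convex models and $Q\ge\log^3(1/\varepsilon)$ reference points, the optimal number of bits per link for reaching an $\varepsilon$-stationary point is

$$\tilde\Theta\left(\varepsilon^{-2}+\min\{Q,\varepsilon^{-2}\}^{2/3}\,\varepsilon^{-5/3}\right).$$

Hence, up to logarithmic factors, reference points are free until $Q=\varepsilon^{-1/2}$, and are free again beyond $Q=\varepsilon^{-2}$. Our algorithm runs on any strongly connected graph, with private architectures of any size. It encodes changes in the soft-decisions in terms of earlier changes, which improves polynomially on the $\sqrt Q\,\varepsilon^{-2}$ cost of variance reduction. Our lower bound holds for two devices with public architectures, against all randomized interactive protocols with unlimited local computation.

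## 1 Introduction

Devices that hold private data can train together without exchanging weights. In the distributed distillation framework of Bistritz, Mann and Bambos [1], all devices hold the same unlabeled reference dataset. Each device fits its own data while keeping its soft-decisions on the reference data close to the network average. The messages do not scale with the models, and the architectures may differ.

This design introduces a new size parameter, the number $Q$ of reference points. The experiments in [1, Section 12.2.2] show that increasing $Q$ improves accuracy. The authors observe that this takes no extra communication, since the transmitted batch does not grow. Their convergence theorem is asymptotic, however, and leaves open how many batches are needed.

We therefore ask how the total communication needed for training depends on $Q$, when the devices may use any messages they like.

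### 1.1 Layered Distillation Algorithm

The distillation term is an average over $Q$ points. Treating it as a generic finite sum and applying variance reduction costs about $\sqrt Q$ soft-decisions in each of $\varepsilon^{-2}$ steps. But the devices interact only through one vector, the average soft-decision, and their gradients are affine in it. This vector can be encoded in any basis.

Our algorithm, Layered Distillation, takes its basis from the training history. Consider a phase of $1/\varepsilon$ steps. We show that about $w$ randomly chosen increments of the soft-decisions span the others up to an error of $w^{-1/2}$ times the step length. This follows from smoothness alone, with no low-rank assumption. Sending these increments costs $Qw$ numbers, and variance reduction on the remainder costs $\sqrt{Q/w}$ numbers per step. Balancing the two gives the exponents $2/3$ and $5/3$. We then prove that these exponents cannot be improved by any protocol.

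### 1.2 Previous Work

The objective of [1] builds on co-distillation [2]. Quantization and delta coding of soft-decisions were studied empirically in [3]. Rates for asynchronous peer-to-peer distillation were proved in [4], under kernel and alignment assumptions and up to a residual error. Matching bounds on the error of quantized logits, as a function of the bits per reference point, appear in [5]. These works do not determine the total number of bits needed to optimize the coupled objective.

The best bounds we know for that task come from the recursive gradient estimators SARAH, SPIDER and PAGE [6–8], which we use inside each layer. Reusing earlier updates to encode later ones was proposed for weight gradients in [9]. Our use of uniformly sampled vectors to approximate a span is related in spirit to [10].

Our lower bound uses the lifting theorem of [11] as a black box. Embedding a verifiable path in a continuous optimization problem is an idea from [12], and making two players imitate each other along such a path is used in [13]. Our recursion of checkpoints follows reversible computation [14]. Gradient descent was recently shown to be query-optimal in fixed dimension [15, 16], and [16] uses nested paths. We claim no novelty for that phenomenon. The new issue here is to force as many bits as possible through soft-decisions that must be smooth at every reference point.

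## 2 Problem Formulation

There are $N$ devices, $K$ classes and a reference dataset $\mathcal D_r$ of size $Q$. Device $n$ has parameters $\theta^n\in\mathbb R^{p_n}$, a private loss $\mathcal L_n(\theta^n)$, and soft-decisions $s_n(\theta^n,x)$ in the probability simplex $\Delta^K$. Let $\mathcal H$ be the space of maps $y:\mathcal D_r\to\mathbb R^K$, with $\|y\|^2=\frac1Q\sum_x\|y(x)\|^2$. We regard $s_n(\theta^n)$ and $\bar s(\theta)=\frac1N\sum_ns_n(\theta^n)$ as elements of $\mathcal H$.

**Definition 1.** In an *instance*, each $\mathcal L_n$ and each $s_n(\cdot,x)$ is 1-Lipschitz with a 1-Lipschitz derivative, $\mathcal L_n\ge0$, and $\mathcal L_n(0)\le1$. The objective is

$$F(\theta)=\sum_{n=1}^N\Big[\mathcal L_n(\theta^n)+\tfrac12\|s_n(\theta^n)-\bar s(\theta)\|^2\Big].\tag{1}$$

A point is *$\varepsilon$-stationary* if $\frac1N\sum_n\|\nabla_{\theta^n}F(\theta)\|\le\varepsilon$.

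This is the general class of losses and models allowed in [1], with normalized constants. Matrices carry the spectral norm. The regularizer is an average over $\mathcal D_r$, so changing $Q$ does not change its strength. The gradient is

$$\nabla_{\theta^n}F=\nabla\mathcal L_n+J_n^*(s_n-\bar s),\qquad J_n^*y=\frac1Q\sum_x\nabla s_n(\theta^n,x)^Ty(x).\tag{2}$$

It is the quantity that converges to zero in [1, Theorem 3], for $\beta=N/(2Q)$.

**Definition 2.** In a *protocol*, device $n$ knows only $\mathcal L_n$ and $s_n$. The devices have common randomness and unlimited local computation, and send bits over a strongly connected directed graph. Finally, each device outputs its own $\theta^n$. On every instance, the result must be $\varepsilon$-stationary with probability at least $3/4$. The *cost* is the worst-case number of bits on a link.

Throughout, $K$ is fixed and $\varepsilon$ is sufficiently small. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(1/\varepsilon)$.

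## 3 Layered Distillation Algorithm

The only communication operation is to *average* a number of which every device holds a share. The devices round their shares to multiples of $\eta^5$, where $\eta$ is the step length. They add them along a spanning in-tree and distribute the sum along a spanning out-tree.

Write $z_t=\bar s(\theta_t)$ and $\delta_t=z_t-z_{t-1}$. The algorithm maintains public subspaces

$$\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_k\subseteq V_{k+1}=\mathcal H,$$

with orthogonal projections $P_j$. These split $\delta_t$ into layers $(P_{j+1}-P_j)\delta_t$, which accumulate in buffers $y_j$. No device knows a buffer, but by linearity each can compute its own share of it.

---

**Algorithm 1** Layered Distillation

**Initialization:** Let $m$ be an integer with $Q\le m^2$, let $\eta=1/m$, and start from $\theta=0$. Let $k$ be the largest integer with $4^k\le(m^2/Q)^{1/3}$. Set $b_j=1$ for $j<k$ and $b_k=\lceil\sqrt{Q/4^k}\rceil$.

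**For each of $m$ phases:** Call the current point $\theta_0$. Average all entries of $z_0$ and set $\hat z=z_0$. Set $y_j=0$, $h_j^n=0$ and $V_j=\{0\}$ for $0\le j\le k$. For $t=0,\dots,m-1$, run the following steps, skipping 1–3 when $t=0$.

1. **Sampling:** For each $j$, let $y_j^+=y_j+(P_{j+1}-P_j)\delta_t$. Draw $b_j$ common, independent, uniform reference points. Average $y_j(x)$ and $y_j^+(x)$ at these points, and update
$$h_j^n\leftarrow h_j^n+\frac1{b_j}\sum_x\Big[\nabla s_n(\theta_t^n,x)^Ty_j^+(x)-\nabla s_n(\theta_{t-1}^n,x)^Ty_j(x)\Big],\qquad y_j\leftarrow y_j^+.\tag{3}$$
2. **Flushing:** For each $j$ such that $b_j4^j$ divides $t$, average the coordinates of $y_j$ in an orthonormal basis of $V_{j+1}$. Add $y_j$ to $\hat z$, then reset $y_j$ and $h_j^n$ to zero.
3. **Subspace update:** Draw a common uniform $U_t\in[0,1]$. If $U_t\le4^k\eta$, average all entries of $\delta_t$. Adjoin the resulting vector to each $V_j$ with $1\le j\le k$ and $U_t\le4^j\eta$.
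4. **Training:** With the convention $0/0=0$, set
$$g_t^n=\nabla\mathcal L_n+J_n^*(s_n-\hat z)-\sum_jh_j^n,\qquad\theta_{t+1}^n=\theta_t^n-\eta\,g_t^n/\|g_t^n\|.$$

**Output:** One of the $m^2$ iterates, chosen uniformly with common randomness.

---

If $Q>m^2$, we use $k=0$ and $b_0=m$, omit step 3, and do not transmit $z_0$. Instead, a phase starts with $\hat z=0$ and $y_0=z_0$, and with $h_0^n$ equal to the mean of $\nabla s_n(\theta_0^n,x)^Tz_0(x)$ over $m^2$ random points. In this case the algorithm is SPIDER [7].

Our main theorem shows that Algorithm 1 is optimal. Its proof is in Section 13.

**Theorem 3.** *Let $\mathcal C(Q,\varepsilon)=\varepsilon^{-2}+\min\{Q,\varepsilon^{-2}\}^{2/3}\varepsilon^{-5/3}$.*

1. *For every $Q$, every $N\ge2$ and every strongly connected graph, Algorithm 1 with $m=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ yields a protocol of cost $\tilde O(\mathcal C(Q,\varepsilon)\log N)$.*
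2. *For $N=K=2$ and every $Q\ge\log^3(1/\varepsilon)$, every protocol has cost $\tilde\Omega(\mathcal C(Q,\varepsilon))$. This holds even for a fixed pair of models, known to both devices, with $\mathrm{poly}(1/\varepsilon)$ parameters.*

### 3.1 Comparison with Gradient Descent and Variance Reduction

The table lists the bits per link, without logarithmic factors. The first two rows apply the standard guarantees to (1), with one soft-decision averaged per evaluation at a reference point.

| | $Q\le\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}\le Q\le\varepsilon^{-2}$ | $Q\ge\varepsilon^{-2}$ |
|---|---|---|---|
| Gradient descent | $Q\varepsilon^{-2}$ | $Q\varepsilon^{-2}$ | $Q\varepsilon^{-2}$ |
| SPIDER, PAGE | $\sqrt Q\,\varepsilon^{-2}$ | $\sqrt Q\,\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| Theorem 3 (optimal) | $\varepsilon^{-2}$ | $Q^{2/3}\varepsilon^{-5/3}$ | $\varepsilon^{-3}$ |

The gain over variance reduction is largest at $Q=\varepsilon^{-1/2}$, where it is a factor of $\varepsilon^{-1/4}$.

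## 4 Convergence Analysis

The upper bound rests on two lemmas, which are proved in the Appendix. The first says that earlier increments predict later ones. The reason is that the Jacobian of $\bar s$ has bounded Hilbert–Schmidt norm and moves a bounded distance in that norm during a phase. Every poorly predicted increment that joins a subspace uses up part of this budget.

**Lemma 4.** *Let $Q\le m^2$, and let $P_{j,t}$ be the projection $P_j$ used in step 1 at time $t$. In each phase and for each $0\le j\le k$,*

$$\mathbb E\sum_{t=1}^{m-1}\|(I-P_{j,t})\delta_t\|^2\le4K\eta\,4^{-j}.$$

Layer $j$ therefore has increments of typical size $2^{-j}\eta$, and it can wait $4^j$ steps between flushes. For $j<k$ it has about $4^j$ coordinates, so it costs a constant number of averages per step.

**Lemma 5.** *For every $Q$, in each phase and for each device,*

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\|g_t^n-\nabla_{\theta^n}F(\theta_t)\|\le\big(4\sqrt K(k+1)+1\big)\eta.$$

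## 5 Lower Bound

We call the two devices Alice and Bob. The argument has three steps. First we define a problem that requires about $Tq$ bits. Then we build a potential whose approximately stationary points reveal the answer. Finally we express this potential in the form (1).

This section has its own notation. Its parameters are an integer $q$ with $\frac15\log^3(1/\varepsilon)\le q\le\varepsilon^{-2}$, and powers of two $w\le T=2^L\le\varepsilon^{-2}$. All hidden factors are uniform in these parameters.

### 5.1 A Hard Communication Problem

Let $\ell=\lceil5\log_2(1/\varepsilon)\rceil$ and $n_0=\lfloor q/(C\ell^2)\rfloor$, for a large constant $C$. The input consists of vectors $\xi_{t,i}\in\mathbb F_2^\ell$ and bits $A(t,y)$, for $t\in[T]$, $i\in[n_0]$ and $y\in\mathbb F_2^\ell$. Define the *keys* and *labels*

$$\kappa_t=\sum_i\xi_{t,i},\qquad y_t=\kappa_1+\dots+\kappa_t,\qquad y_0=0.$$

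It is promised that $A(t,y)=1$ exactly when $y=y_t$. The task is to find the first bit of $y_T$.

Let $\bar n=\mathrm{poly}(1/\varepsilon)$ be the number of input bits. For each of them, Bob holds a table of $\bar n^{256}$ bits and Alice holds a pointer to the entry that gives its value.

**Lemma 6.** *Solving this problem with probability $2/3$ requires $\tilde\Omega(Tq)$ bits.*

We encode Alice's pointers geometrically. Fix $d=\Theta(\ell)$, with $d\ge\ell$, large enough to write $t$, $y$ and one pointer in $d$ bits. Let $R=8\sqrt d$. Let $c(t,y)\in\{\pm8\}^d$ encode $t$, $y$ and Alice's pointer for $A(t,y)$. These points have norm $R$ and are at least 16 apart.

*Packet* $t$ consists of $t$ and Alice's pointers for all bits of $\xi_{t,1},\dots,\xi_{t,n_0}$. For large $C$ it has at most $q/100$ bits. Using common randomness, assign each possible packet an independent uniform codeword in $\{\pm R/\sqrt q\}^q$. Let $E_t$ be the codeword of packet $t$. Bob can compute $A(t,y)$ from $c(t,y)$, and $\kappa_t$ from $E_t$.

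Divide $[T]$ into *pages* of $w$ consecutive times. If $w\le q$, let $B_t$ be the matrix with columns $E_{t'}/R$ for $t'$ in the page of $t$, and let $e_t$ be $R$ times the basis vector that selects $t$. If $w>q$, let $B_t=I_q$ and $e_t=E_t$. In both cases,

$$B_te_t=E_t,\qquad\|e_t\|=R,\qquad\text{each row of }B_t\text{ has norm }\sqrt{\min\{w,q\}/q}.\tag{4}$$

By Hoeffding's inequality, all packet codewords are at least $R$ apart, except with probability $2^{q/50}e^{-q/8}$. For $w\le q$, a $q\times w$ matrix of independent signs has norm at most $C_0\sqrt q$, except with probability $2e^{-q}$ [17, Theorem 4.4.5]. Here $C_0\ge1$ is an absolute constant. Thus, with probability $1-o(1)$, the code is *good*: its words are $R$ apart and every $\|B_t\|\le C_0$. We assume this below.

Let $\mathcal B$ be the set of all possible page matrices of norm at most $C_0$. Since $|\mathcal B|\le2^{qw}$, we can fix points $\zeta(B)$, $B\in\mathcal B$, of norm $R$ and mutual distance at least $R$, in dimension $O(qw)$.

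### 5.2 The Potential

Alice has vector variables $a_v$, called *registers*, with weights $\omega_v$. All but one have a *reply* variable $r_v$, in which she receives Bob's answer.

| Register $v$ | Intended content | Weight $\omega_v$ | Reply |
|---|---|---|---|
| label registers $\mathsf o_j$ $(0\le j\le L)$, $\mathsf m_j$ $(1\le j\le L)$ | $c(t,y)$ | $2^j$ | $r_v\in\mathbb R$ |
| $\mathsf{sel}$ | $e_t$ | $1$ | $r_v\in\mathbb R^\ell$ |
| $\mathsf{page}$ | $\zeta(B_t)$ | $w$ | none |

Fix the following smooth monotone functions, with first and second derivatives bounded by absolute constants:

- $\lambda$ equals 1 on $[0,1]$ and 0 on $[2,\infty)$.
- $\mu$ equals 3 on $[0,\frac12]$ and 0 on $[3,\infty)$, and $\mu'\le-1$ on $[1,2]$.
- $\psi$ equals 0 on $[0,1]$, has slope 1 on $[2,4R]$, and is constant beyond $4R+1$.
- $\mathrm{wall}$ equals 0 on $(-\infty,0]$ and has slope 1 on $[1,\infty)$.
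- The rounding $r\mapsto\hat r$ equals 0 below $\frac14$ and 1 above $\frac34$. It acts coordinatewise.

We build the potential from two operations. The first is $\mathrm{Pull}(v,c)=\omega_v\psi(\|a_v-c\|)$. The second is a smooth conditional statement. Given candidate points $c$ with *accepting branches* $\Psi_c$, and a *rejecting branch* $\Psi$, let

$$\mathrm{Test}(v;\,c\mapsto\Psi_c;\,\Psi)=\Psi+h+3\omega_v-\chi_v\sum_c\Big[\lambda(\|a_v-c\|)(\Psi+h-\Psi_c)+\omega_v\mu(\|a_v-c\|)\Big].\tag{5}$$

Here $h=\max_c\sup\Psi_c$ is a constant, $\chi_v=\hat r_v$ for label registers, and $\chi_v=1$ otherwise. Define recursively

$$\begin{aligned}
U_0(t,y)&=\mathrm{Test}\big(\mathsf{sel};\ e_{t+1}\mapsto\mathbb E_\kappa\mathrm{Pull}(\mathsf o_0,c(t+1,y+\kappa));\ \mathrm{Pull}(\mathsf{sel},e_{t+1})\big),\\
W_j(t,y,v)&=\mathrm{Test}\big(\mathsf o_j;\ c(t+2^j,y')\mapsto\mathrm{Pull}(v,c(t+2^j,y'));\ U_j(t,y)\big),\\
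U_{j+1}(t,y)&=\mathrm{Test}\big(\mathsf m_{j+1};\ c(t+2^j,y')\mapsto W_j(t+2^j,y',\mathsf o_{j+1});\ W_j(t,y,\mathsf m_{j+1})\big).
\end{aligned}$$

The candidates range over all $y'\in\mathbb F_2^\ell$, and $\kappa$ has independent bits with means $\hat r_{\mathsf{sel}}$. At the level where $2^j=w$, we replace $U_j(t,y)$, before using it further, by

$$\mathrm{Test}\big(\mathsf{page};\ \zeta(B_{t+1})\mapsto U_j(t,y);\ \mathrm{Pull}(\mathsf{page},\zeta(B_{t+1}))\big).$$

Informally, $U_j(t,y_t)$ brings the label of time $t+2^j$ into $\mathsf o_j$, keeping the midpoint label in $\mathsf m_j$. The potential is

$$\Phi(a,r)=\mathrm{Test}\big(\mathsf o_L;\ c(T,y')\mapsto0;\ U_L(0,0)\big)+\sum_v\omega_v\,\mathrm{wall}(\|a_v\|-R).$$

Call $(a,r)$ *truthful* if both of the following hold:

- If a label register satisfies $\|a_v-c(t,y)\|\le3$, then $|r_v-A(t,y)|<\frac14$.
- If $\|a_{\mathsf{sel}}-e_t\|\le2$ and $\|a_{\mathsf{page}}-\zeta(B_t)\|\le2$, then $\|r_{\mathsf{sel}}-\kappa_t\|_\infty<\frac14$.

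**Lemma 7.** *Write $\partial_v$ for the derivative in $(a_v,r_v)$.*

1. *We have $\Phi\ge0$ and $\Phi(0)=\tilde O(T)$. Everywhere, $\|\partial_v\Phi\|=\tilde O(\omega_v)$ and $\|\partial_v\partial_{v'}\Phi\|=\tilde O(\min\{\omega_v,\omega_{v'}\})$.*
2. *At a truthful point, $\partial_r\Phi=0$. If in addition $\|\partial_{a_v}\Phi\|<\omega_v$ for all $v$, then $\|a_{\mathsf o_L}-c(T,y_T)\|<1$.*

### 5.3 Splitting the Potential Between the Devices

For each $v\ne\mathsf{page}$, Bob has an address variable $u_v$ and an answer variable $u_v'$. Let $\gamma=1/(2C_0)$. His lookup function is

$$D_v(u)=\sum_c\lambda\big(4\|u/\gamma-c\|/\delta_v\big)\,\mathrm{ans}(c).$$

For a label register, $c$ ranges over $\{\pm8\}^d$ and $\delta_v=16$. For $\mathsf{sel}$, it ranges over all packet codewords and $\delta_v=R$. The value $\mathrm{ans}(c)$ is the bit or key that Bob computes from $c$ and his tables, or zero if $c$ is malformed.

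Alice sends addresses through the matrices $M_v=\gamma I$ for label registers, and

$$M_{\mathsf{sel}}=\gamma\sum_{B\in\mathcal B}\lambda\big(\|a_{\mathsf{page}}-\zeta(B)\|/2\big)B.$$

At most one term is nonzero in each of these sums. In particular, $\|M_v\|\le\frac12$.

Let $\pi$ be a smooth, radial, 1-Lipschitz clipping map with second derivative $O(1)$. It is the identity for $\|u\|\le3R$, and $\|\pi(u)\|$ is nondecreasing in $\|u\|$ and at most $4R$. Define the scales $\sigma_v=\min\{\omega_v/w,1\}$, let $\pi_v(u)=\pi(\sigma_vu)/\sigma_v$, and let

$$\mathrm{Link}_v(u;M,a)=\tfrac12\|\pi_v(u)-M\pi_v(a)\|^2+\mathrm{wall}\big(\|u\|-\tfrac{5R}{2\sigma_v}\big).$$

The joint potential is

$$G=\Phi+\Lambda\sum_{v\ne\mathsf{page}}\omega_v\Big[\mathrm{Link}_v(u_v;M_v,a_v)+\sqrt{1+\|u_v'-2D_v(u_v)\|^2}+\mathrm{Link}_v(r_v;\tfrac12I,u_v')\Big].\tag{6}$$

The three terms send an address, look up the answer, and return it.

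**Lemma 8.** *There is $\Lambda=\tilde O(1)$ with the following property. If, for all $v$, the gradient of $G$ in each variable indexed by $v$ has norm at most $\omega_v/\Lambda$, then $\|a_{\mathsf o_L}-c(T,y_T)\|<1$.*

Let $\theta^1$ consist of the blocks $\sigma_va_v$ and $\sigma_vr_v$, and let $\theta^2$ consist of the blocks $\sigma_vu_v$ and $\sigma_vu_v'$. Set $\alpha=2\varepsilon\Lambda/w$.

**Lemma 9.** *There is a fixed power $\Gamma$ of $\log(1/\varepsilon)$ such that, if*

$$q\le Q/4,\qquad T\le\frac w{\Gamma\varepsilon},\qquad w\sqrt{q\min\{w,q\}}\le\frac1{\Gamma\varepsilon},\tag{7}$$

*then $\alpha G$ equals, up to an additive constant, the objective of an instance with $N=K=2$. Its models depend on neither party's input. Each private loss depends only on its owner's input and the public code.*

The last condition in (7) determines the exponents. It arises because Alice's model carries only one page of packets at a time, so that the rows in (4) are short.

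## 6 Conclusions

We determined, up to logarithmic factors, how the worst-case communication of distributed distillation depends on the size of the reference dataset. The cost is flat, then grows as $Q^{2/3}$, and then is flat again. Below the second threshold, coding across reference points improves on standard variance reduction.

Our algorithm uses full local gradients and tree aggregation, so it asks more of the devices than the gossip algorithm of [1]. Our hard instances are constructed smooth models rather than standard neural networks. The optimal dependence on $K$, and the cost for specific architectures, remain open.

# Appendix

## 7 Proof of Lemma 4

*Proof.* In this proof, give the joint parameter space the norm $(\frac1N\sum_n\|\theta^n\|^2)^{1/2}$. Every step then has length at most $\eta$. By Cauchy–Schwarz, the Jacobian of $\bar s(\cdot,x)$ has norm at most 1 and is 1-Lipschitz. It has $K$ rows. Hence the Jacobian $J$ of $\bar s$, as a map into $\mathcal H$, satisfies

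$$\|J(\theta)\|_{HS}\le\sqrt K,\qquad\|J(\theta)-J(\theta')\|_{HS}\le\sqrt K\|\theta-\theta'\|.$$

Let $\bar J_t$ be the mean of $J$ on the segment from $\theta_{t-1}$ to $\theta_t$. Then $\delta_t=\bar J_t(\theta_t-\theta_{t-1})$ and $\|\bar J_{t+1}-\bar J_t\|_{HS}\le\sqrt K\eta$.

The case $j=0$ follows from $\|\delta_t\|\le\eta$. For $j\ge1$, let $\rho_t=\|(I-P_{j,t})\delta_t\|$, and follow the quantity $\|(I-P_{j,t})\bar J_t\|_{HS}^2\in[0,K]$. Replacing $\bar J_t$ by $\bar J_{t+1}$ increases it by at most $2K\eta$.

Suppose that step 3 changes the projection from $P$ to $P'$. The adjoined vector is within $\sqrt K\eta^5\le\eta^2$ of $\delta_t$. The quantity therefore decreases by

$$\|(P'-P)\bar J_t\|_{HS}^2\ge\frac{\|(P'-P)\delta_t\|^2}{\eta^2}\ge\frac{\rho_t^2-\eta^4}{\eta^2}.$$

The decreases in a phase sum to at most $K+2K\eta m=3K$. Thus, on every run,

$$\sum_t\mathbf 1\{U_t\le4^j\eta\}\,\rho_t^2\le3K\eta^2+m\eta^4\le4K\eta^2.$$

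Now $\rho_t$ is determined before $U_t$ is drawn, and $4^j\eta\le1$. Taking expectations and dividing by $4^j\eta$ proves the lemma. $\square$

## 8 Proof of Lemma 5

*Proof.* First let $Q\le m^2$. Within a phase, rounding changes $\hat z$ and $\sum_jh_j^n$ by $O((k+1)m\sqrt{KQ}\,\eta^5)\le\eta$ in total. We may therefore pay $\eta$ and use their unrounded values along the actual trajectory. Then $z_t=\hat z+\sum_jy_j$, and by (2) the gradient error is $\sum_j(J_n^*y_j-h_j^n)$.

Fix $j$ and write $\delta_{t,j}=(P_{j+1,t}-P_{j,t})\delta_t$. Since the subspaces are nested, $\|\delta_{t,j}\|\le\|(I-P_{j,t})\delta_t\|$. The flushes divide the phase into deterministic intervals $\mathcal I$ of length at most $\min\{m,b_j4^j\}$.

On each interval, $J_n^*y_j-h_j^n$ is a martingale that starts at zero, because (3) adds an unbiased estimate of the change in $J_n^*y_j$. The summand in (3) has norm at most $\|\delta_{t,j}(x)\|+\eta\|y_j(x)\|$. The conditional variance of an increment is therefore at most

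$$\frac2{b_j}\big(\|\delta_{t,j}\|^2+\eta^2\|y_j\|^2\big).$$

Throughout the interval, $\|y_j\|^2\le m\sum_{t\in\mathcal I}\|\delta_{t,j}\|^2$. Since $\eta m=1$, the mean squared error at any time in $\mathcal I$ is at most $\frac4{b_j}\mathbb E\sum_{t\in\mathcal I}\|\delta_{t,j}\|^2$.

By Lemma 4, the sum of the mean squared errors over the phase is at most

$$4\cdot4^j\,\mathbb E\sum_t\|\delta_{t,j}\|^2\le16K\eta=16Km\eta^2.$$

Each of the $k+1$ layers thus contributes at most $4\sqrt K\eta$ to the average error.

If $Q>m^2$, the initial estimate has variance at most $\eta^2$. Since $\|y_0(x)\|\le1$, each of the fewer than $m$ increments has variance at most $(2\eta)^2/m$. The mean squared error is at most $5\eta^2$, and rounding again adds at most $\eta$ to the error. $\square$

## 9 Proof of Lemma 6

*Proof.* We use [11, Theorem 1], which also covers partial functions [11, Section 2]. It states that composing a function of $\bar n$ bits with the pointer-and-table gadget of size $\bar n^{256}$ gives bounded-error randomized communication complexity $\Theta(\log\bar n)$ times its randomized query complexity. Since $n_0=\tilde\Omega(q)$, it suffices to show that $Tn_0$ queries are needed.

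Draw all $\xi_{t,i}$ uniformly, and fix a deterministic algorithm with fewer than $Tn_0$ queries. Let a query to a bit of $\xi_{t,i}$ reveal the whole vector. Consider a modified run, which answers $A(t,y)$ with 0 whenever some $\xi_{t',i}$ with $t'\le t$ is still unrevealed.

In this run, all answers depend only on revealed vectors, so the unrevealed ones stay uniform. Each forced answer is therefore false with probability $2^{-\ell}$, and the output is correct with probability $\frac12$. The true run agrees with the modified one unless some answer is false. Its success probability is at most $\frac12+Tn_02^{-\ell}\le\frac12+\varepsilon<\frac23$. Yao's principle completes the proof. $\square$

## 10 Proof of Lemma 7

*Proof.* View $\Phi$, without its walls, as a tree of tests of depth $O(L)$. Each register is tested at most once on any path. Every register that occurs below a test of $v$ has weight at most $2\omega_v$.

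*Part 1.* Near any point, at most one candidate contributes to (5). Locally, a test has the form

$$\beta\Psi_c+(1-\beta)(\Psi+h)+\omega_v\beta',\tag{8}$$

where $\beta\in[0,1]$ and $\beta'\in[0,3]$ are functions of $(a_v,r_v)$ with first and second derivatives $O(1)$. Its values lie in $[0,\sup\Psi+h+3\omega_v]$, and a pull is bounded by $O(R\omega_v)$. It follows that

$$\sup U_0=O(R),\qquad\sup W_j\le\sup U_j+O(R2^j),\qquad\sup U_{j+1}\le2\sup W_j+O(R2^j).$$

Both $U_j$ and $W_j$ are therefore $O(R(j+1)2^j)$. So every test of $v$, and each of its branches, is bounded by $\tilde O(\omega_v)$. This gives the bounds on the values of $\Phi$.

The derivative bounds hold at the leaves. In particular, the leaf with $\mathbb E_\kappa$ is multi-affine in the $\ell$ entries of $\hat r_{\mathsf{sel}}$ and involves only variables of weight 1.

Differentiating (8) gives a convex combination of the derivatives of the branches, plus new terms. The new first derivative in block $v$ and the new second derivative in block $(v,v)$ are $\tilde O(\omega_v)$. A new term in block $(v,v')$ is bounded by a constant times the first derivatives of the branches in block $v'$. These are $\tilde O(\omega_{v'})$, and they vanish unless $\omega_{v'}\le2\omega_v$. Adding over the $O(L)$ levels gives the first-order bound, and then the second-order bound. The walls satisfy both.

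*Part 2.* Form $\Phi^*(a)$ from $\Phi$ as follows. In each label test, keep only the true candidate $c(t,y_t)$ and set $\chi_v=1$. In $U_0(t,y_t)$, replace $\kappa$ by $\kappa_{t+1}$. Keep all constants $h$.

At a truthful point, $\Phi=\Phi^*$. Indeed, a candidate $c(t,y)$ contributes only when $a_v$ is within distance 3 of it, and then $\chi_v=A(t,y)$. The leaf with $\mathbb E_\kappa$ contributes only when $\mathsf{sel}$ and $\mathsf{page}$ are within distance 2 of their candidates, and then $\hat r_{\mathsf{sel}}=\kappa_{t+1}$. The truthful points form an open set, so on it $\partial_r\Phi=0$ and $\partial_a\Phi=\nabla\Phi^*$.

The recursion gives $\Phi^*$ three properties:

- The accepting branch of a test of $v$ does not involve $a_v$.
- The rejecting branch involves $a_v$ only through leaves $\mathrm{Pull}(v,c)$, with nonnegative coefficients, where $c$ is the candidate of that test.
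- Every leaf $\mathrm{Pull}(v,c)$ lies in the rejecting branch of a test of $v$.

Walk down from the root. At a test of $v$, let $\varrho=\|a_v-c\|$. Take the accepting branch if $\varrho<1$, take the rejecting branch if $\varrho>2$, and stop otherwise. Whenever we take a branch, the test locally equals that branch plus a function of $a_v$ alone.

Suppose that the root does not accept. Then the walk either stops at a test of some register $v$, or reaches a leaf $\mathrm{Pull}(v,c)$ after rejecting at the test of $v$. In both cases, $\Phi^*$ locally equals this test, plus the wall of $v$, plus terms that do not involve $a_v$. The test depends on $a_v$ only through $\varrho$, with derivative

$$X=-\lambda'(\varrho)(\Psi+h-\Psi_c)+(1-\lambda(\varrho))\,\partial_\varrho\Psi-\omega_v\mu'(\varrho).$$

All three terms are nonnegative. With $Y=\omega_v\mathrm{wall}'(\|a_v\|-R)\ge0$, we get

$$\partial_{a_v}\Phi^*=X\frac{a_v-c}{\varrho}+Y\frac{a_v}{\|a_v\|}.$$

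If $Y>0$, then $\|a_v\|>R=\|c\|$, so the two directions have a nonnegative inner product. The norm is therefore at least $\max\{X,Y\}$.

If $1\le\varrho\le2$, the third term of $X$ is at least $\omega_v$. If $2<\varrho\le4R$, the walk reached the leaf, and the second term equals $\omega_v$. If $\varrho>4R$, then $Y=\omega_v$. Each case contradicts the hypothesis, so the root accepts. $\square$

## 11 Proof of Lemma 8

*Proof.* We first show that, for $\|M\|\le\frac12$,

$$\|\partial_u\mathrm{Link}_v(u;M,a)\|<1\quad\Longrightarrow\quad\pi_v(u)=u\ \text{ and }\ \partial_u\mathrm{Link}_v=u-M\pi_v(a).\tag{9}$$

We have $\|M\pi_v(a)\|\le2R/\sigma_v$. If $\sigma_v\|u\|\ge3R$, the wall has radial derivative 1 and the quadratic term is radially nondecreasing. If $\frac52R\le\sigma_v\|u\|\le3R$, the quadratic term has radial derivative at least $R/2\ge1$. In the remaining region, neither the wall nor the clipping acts on $u$. This proves (9).

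Choose $P=\tilde O(1)$, with $P\ge\log(1/\varepsilon)$, that bounds $\|\partial_{r_v}\Phi\|/\omega_v$, $2\|\nabla D_v\|$ and $4R\|\nabla M_{\mathsf{sel}}\|$. Set $\Lambda=P^3$.

Fix $v\ne\mathsf{page}$ and let $\varphi_0=\|\partial_{r_v}\Phi\|/\omega_v\le P$. Let $\varphi_1,\varphi_2,\varphi_3$ be $\Lambda$ times the gradient norms of the three terms in (6), taken in $u_v,u_v',r_v$ respectively. We apply the hypothesis to $r_v$, then to $u_v'$ using (9), and then to $u_v$:

$$\varphi_3\le\varphi_0+\Lambda^{-1},\qquad\varphi_2\le\varphi_3+\Lambda^{-1},\qquad\varphi_1\le P\varphi_2+\Lambda^{-1}.\tag{10}$$

All three are at most $2P^2$. By (9) and the form of the square-root term, the residuals

$$u_v-M_v\pi_v(a_v),\qquad u_v'-2D_v(u_v),\qquad r_v-\tfrac12\pi_v(u_v')$$

have norm $O(1/P)=o(1)$. Since $\|D_v\|\le\sqrt\ell\le R/8$, the variable $u_v'$ is not clipped. Hence $\|r_v-D_v(u_v)\|=o(1)$.

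If a label register is within distance 3 of $c(t,y)$, then $\|u_v/\gamma-c(t,y)\|\le3+o(1)<4$, so $D_v(u_v)=A(t,y)$. If $\mathsf{sel}$ and $\mathsf{page}$ are within distance 2 of $e_t$ and $\zeta(B_t)$, then $M_{\mathsf{sel}}=\gamma B_t$. In that case $\|u_{\mathsf{sel}}/\gamma-E_t\|\le2C_0+o(1)<R/4$, so $D_{\mathsf{sel}}(u_{\mathsf{sel}})=\kappa_t$. The point is therefore truthful.

Lemma 7 now gives $\varphi_0=0$, and (10) improves to $\varphi_1\le3P/\Lambda$. For $v\ne\mathsf{page}$, the first link contributes at most $\omega_v\varphi_1$ to the gradient in $a_v$. Since $\|\pi_{\mathsf{sel}}(a_{\mathsf{sel}})\|\le4Rw$, the link of $\mathsf{sel}$ contributes at most $wP\varphi_1$ to the gradient in $a_{\mathsf{page}}$. For every register, we conclude that

$$\|\partial_{a_v}\Phi\|\le(1+3P^2)\,\omega_v/\Lambda<\omega_v.$$

Part 2 of Lemma 7 completes the proof. $\square$

## 12 Proof of Lemma 9

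*Proof.* The factors $\tilde O(1)$ below do not depend on $\Gamma$. By (7), for every $v$,

$$\alpha\omega_v/\sigma_v^2\le\alpha\max\{w^2,T\}\le\tilde O(1)/\Gamma.\tag{11}$$

In terms of the parameters, the quadratic part of a link contributes

$$\frac{\alpha\Lambda\omega_v}{2\sigma_v^2}\,\|\pi(\sigma_vu)-M\pi(\sigma_va)\|^2$$

to $\alpha G$. Since $\sigma_{\mathsf{page}}=1$, the matrix $M$ has first and second derivatives $O(1)$ in $\theta^1$. Expanding these squares coordinatewise gives

$$\alpha G=f_1(\theta^1)+f_2(\theta^2)-\sum_i\nu_iX_i(\theta^1)Y_i(\theta^2).\tag{12}$$

Here $f_n\ge0$ collects all terms that involve only device $n$. We choose $\nu_i>0$ so that $X_i$, $Y_i$ and their first two derivatives are bounded by $\frac14$. The last sum in (12) depends on neither the inputs nor the code.

*The local terms.* The value of $f_n$ at zero, and its first two derivatives everywhere, are $\tilde O(1)/\Gamma$. For the squared norms this follows directly from (11). The potential $\Phi$ satisfies the bounds in Lemma 7, and so do the weighted walls and square roots in (6). After rescaling, their gradient blocks are $\tilde O(\alpha\omega_v/\sigma_v)$ and their Hessian blocks are $\tilde O(\alpha\sqrt{\omega_v\omega_{v'}}/(\sigma_v\sigma_{v'}))$. There are $O(L)$ blocks of variables, so (11) applies to these as well.

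*The cross terms.* The address link of $\mathsf{sel}$ gives $q$ terms. By (4), each row of $M_{\mathsf{sel}}$ and its first two derivatives have norm $O(\sqrt{\min\{w,q\}/q})$. The coefficients of these terms therefore sum to

$$\tilde O\big(\alpha w^2\sqrt{q\min\{w,q\}}\big)=\tilde O(1)/\Gamma.$$

There are $O(\ell^2)$ other terms, each with coefficient $\tilde O(1)/\Gamma$ by (11). Since $\ell^2=o(q)$, there are at most $2q\le Q/2$ terms in total.

Choose $\Gamma$ so large that $\sum_i\nu_i\le\frac12$ and all the bounds on $f_n$ are at most $\frac12$.

*The models.* Assign $n_i=\lceil\nu_iQ\rceil$ distinct reference points to term $i$. This is possible because $\sum_in_i\le Q$. On the points of term $i$, let $X(\theta^1,x)=(\nu_iQ/n_i)X_i(\theta^1)$ and $Y(\theta^2,x)=Y_i(\theta^2)$. On unused points let both be zero. Define

$$s_1=(\tfrac12+X,\tfrac12-X),\qquad\mathcal L_1=f_1+\tfrac1{32}-\frac1{2Q}\sum_xX^2,$$

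and define $s_2,\mathcal L_2$ in the same way from $Y,f_2$. The bounds above show that this is an instance. Its distillation term is

$$\tfrac14\|s_1-s_2\|^2=\frac1{2Q}\sum_x(X-Y)^2.$$

Since $\frac1Q\sum_xXY=\sum_i\nu_iX_iY_i$, equation (12) gives $F=\alpha G+\frac1{16}$. $\square$

## 13 Proof of Theorem 3

*Proof of part 1.* We have $F\ge0$ and $F(0)\le2N$. Subtracting the network mean is an orthogonal projection, and $\|s_n(x)-\bar s(x)\|\le\sqrt2$. By (2), $\nabla F$ is therefore Lipschitz with constant $2+\sqrt2\le4$. The normalized step gives

$$F(\theta_{t+1})\le F(\theta_t)-\eta\sum_n\|\nabla_{\theta^n}F\|+2\eta\sum_n\|g_t^n-\nabla_{\theta^n}F\|+2N\eta^2.$$

Sum over all $m^2$ steps and apply Lemma 5. At the output,

$$\mathbb E\,\frac1N\sum_n\|\nabla_{\theta^n}F\|=O\Big(\frac{\log m}m\Big)\le\frac\varepsilon8$$

for a suitable $m=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.

Suppose that $Q\le m^2$, and let $w=4^k=\Theta((m^2/Q)^{1/3})$. The expected number of averages in one phase is bounded as follows:

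- The initial vector and the subspace updates take $O(Qw)$.
- Sampling takes $O(m(k+b_k))$.
- Flushing a layer $j<k$ takes $O(m)$, because $\mathbb E\dim V_{j+1}\le4^{j+1}$.
- Flushing layer $k$ takes $O(mQ/(b_kw))=O(m\sqrt{Q/w})$.

Over $m$ phases, the total is

$$O\big(m^2\log m+mQw+m^2\sqrt{Q/w}\big)=O\big(m^2\log m+Q^{2/3}m^{5/3}\big).$$

If $Q>m^2$, the total is $O(m^3)$.

Every share is $O(m)$ in absolute value. For $Q\le m^2$, this holds because a share of a buffer has norm at most $m\eta=1$ in $\mathcal H$. For $Q>m^2$, the shares are soft-decisions. An average therefore takes $O(\log(Nm))$ bits per link.

Stop the algorithm if the number of averages exceeds eight times the bound on its expectation. By Markov's inequality, stopping early has probability at most $\frac18$, and so does a full run ending at a point that is not $\varepsilon$-stationary. This proves part 1.

*Proof of part 2.* Let $\bar\varepsilon=\Gamma\varepsilon$ and $q=\lfloor\min\{Q/4,\bar\varepsilon^{-2}\}\rfloor$. Let $w$ and then $T$ be the largest powers of two with

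$$w\le\max\big\{(\bar\varepsilon^2q)^{-1/3},(\bar\varepsilon q)^{-1}\big\},\qquad T\le w/\bar\varepsilon.$$

Then $1\le w\le T\le\varepsilon^{-2}$. Moreover, $w^{3/2}q^{1/2}\le1/\bar\varepsilon$ or $wq\le1/\bar\varepsilon$, so (7) holds.

Given an input to the problem of Section 5.1, Alice and Bob draw the code and build the instance of Lemma 9 without communicating. If a party's construction fails because the code is not good, that party uses the zero loss. They then run the given distillation protocol.

With probability at least $\frac34-o(1)>\frac23$, the code is good and the output is $\varepsilon$-stationary. In that case, the gradient of $G$ in each variable indexed by $v$ has norm at most

$$2\varepsilon\sigma_v/\alpha=w\sigma_v/\Lambda\le\omega_v/\Lambda.$$

By Lemma 8, Alice can read $y_T$ from the signs of $a_{\mathsf o_L}$, and she announces its first bit. By Lemma 6, the cost of the protocol is $\tilde\Omega(Tq)$. Finally,

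$$Tq\ge\tfrac14\max\big\{q^{2/3}\bar\varepsilon^{-5/3},\ \bar\varepsilon^{-2}\big\}=\tilde\Omega(\mathcal C(Q,\varepsilon)).$$

The two models depend only on $Q$ and $\varepsilon$, and have $O(qw)=\mathrm{poly}(1/\varepsilon)$ parameters. $\square$
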